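\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Follow-the-Perturbed-Leader Counterparts of Separable Regularizers:\\
A General Construction and Its Iterated-Logarithm Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

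\begin{document}
\maketitle

\begin{abstract}
This paper determines how well the Follow-the-Perturbed-Leader (FTPL) policy can replace the Follow-the-Regularized-Leader (FTRL) policy on $K$ arms.
No perturbation reproduces the Tsallis entropy or the log-barrier exactly, and their guarantees have so far been carried over to FTPL one problem at a time.
We show that every symmetric separable regularizer between the Shannon entropy and the log-barrier has an explicit i.i.d.\ counterpart.
On every sequence of loss estimates, and hence under every feedback model, FTPL with this perturbation satisfies the regret inequality of FTRL with the same stability term and a worst-case penalty at most $O(\log^* K)$ times larger.
The construction is optimal up to an absolute constant for every bounded regularizer in the class, even among arbitrarily correlated perturbations.
For the Tsallis entropy, the price is $\Theta(\log^* K)$.
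The construction rests on an exact identity, which shows in particular that the arm distribution of FTPL with Fr\'echet perturbations is that of Tsallis-INF with a random learning rate.
As applications, we obtain Best-of-Both-Worlds (BOBW) guarantees for FTPL with feedback graphs and with expert advice, and a data-dependent bound for a perturbation with infinite mean.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a learner picks one of $K$ arms in each of $T$ rounds, suffers its loss, and sees nothing about the other arms.
Its regret is the excess of its total loss over that of the best fixed arm.
Many other problems, such as bandits with feedback graphs, bandits with expert advice and partial monitoring, have the same form and differ only in what is observed.

When the losses are i.i.d., the best possible regret grows logarithmically in $T$ \citep{lai}.
When an adversary chooses them, it is of order $\sqrt{KT}$ \citep{auer,audibert}.
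A policy that attains both rates without being told the regime is said to achieve the Best-of-Both-Worlds (BOBW) \citep{bubeck}.
The main source of such policies is Follow-the-Regularized-Leader (FTRL) with the Shannon entropy, a Tsallis entropy, the log-barrier, or a sum of these \citep{wei,zimmert,ito}.
FTRL moves easily from one feedback model to another because one inequality serves them all.
This inequality bounds the regret by a stability term and a penalty term, both explicit functions of the arm-selection probabilities.

Follow-the-Perturbed-Leader (FTPL) replaces the convex program of FTRL by random noise added to the cumulative losses \citep{hannan,kalai}.
Every FTPL policy is an FTRL policy for an implicitly defined regularizer \citep{hofbauer,abernethy16}.
The converse fails: for $K\ge4$, no perturbation gives the log-barrier \citep{hofbauer} or the Tsallis entropy \citep{kim}.
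\citet{li} recover separable regularizers by letting the law of the noise depend on the current losses, but that law is built from the FTRL solution itself.
These results leave open the question behind the work of \citet{abernethy15} and \citet{kim}, namely whether a fixed perturbation can be \emph{as good as} a given regularizer.

So far the answers have been specific to a problem.
\citet{honda} proved BOBW in multi-armed bandits for the Fr\'echet distribution with shape $2$.
\citet{lee24} extended the adversarial bound to a class of Fr\'echet-type tails of any index $\alpha>1$, and BOBW to those of index $2$.
They also proposed the goal of constructing FTPL counterparts of FTRL beyond multi-armed bandits.
Later papers treat two-sided perturbations \citep{lee25}, $m$-set semi-bandits \citep{chen}, expert advice \citep{lee26} and weakly observable graphs \citep{leeyoo}.
Each needs its own analysis, because the stability of these perturbations is controlled through the ranks and loss gaps of the arms and not through their probabilities.
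In the last two papers, this substitution costs additional logarithmic factors.

\paragraph{Contribution}
We construct an FTPL counterpart for every symmetric separable regularizer between the Shannon entropy and the log-barrier.
The regularizer induced by our perturbation is the given one plus a convex function, so every bound on the stability term of FTRL holds for FTPL unchanged.
We determine the smallest penalty at which this is possible, up to an absolute constant and among all joint distributions of the noise.
It exceeds the penalty of FTRL by a factor of at most $O(\log^*K)$, where $\log^*$ is the iterated logarithm, and the Tsallis entropy requires this factor.
We also give an exact formula for the mapping from FTPL to FTRL, and we derive new regret bounds for FTPL from short FTRL arguments.

\section{Preliminaries}
This section fixes the setting, recalls the regularizer associated with a perturbation, and introduces the class of regularizers that we study.
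We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.
Logarithms are natural unless a base is shown.

\subsection{Problem formulation}
Let $K\ge2$.
Let $\gP$ be the probability simplex in $\sR^K$, with relative interior $\gP^\circ$ and vertices $e_1,\dots,e_K$.
In round $t$ the environment chooses $\ell_t\in[0,1]^K$, possibly depending on the past.
The learner plays $I_t\sim w_t\in\gP$, receives some feedback, and forms an estimate $\hat\ell_t\in\sR^K$ of $\ell_t$.
We put $\hat L_t=\sum_{s<t}\hat\ell_s$.
The pseudo-regret is
\[
\Reg(T)=\max_{i\in[K]}\E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Big].
\]
Our general results assume nothing about the feedback or the estimates.

\subsection{Follow-the-Perturbed-Leader policy}
A \emph{perturbation} is the law $\gD$ of a random vector $r\in\sR^K$ such that $r_i-r_j$ has no atom for $i\ne j$.
This only rules out ties.
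The coordinates may be dependent and need not have a mean.
Given a learning rate $\eta_t$, FTPL draws a fresh $r_t\sim\gD$ and plays $I_t=\argmin_i\{\eta_t\hat L_{t,i}-r_{t,i}\}$.
Thus $w_t=\phi(\eta_t\hat L_t)$, where
\[
\phi_i(\lambda)=\Pr\big[i=\argmin\nolimits_j\{\lambda_j-r_j\}\big].
\]
Define the potential and the regularizer of $\gD$ by
\[
\Phi(\lambda)=\E\big[\min_j(\lambda_j-r_j)-\min_j(-r_j)\big],\qquad
R(p)=\sup_{\lambda\in\sR^K}\{\Phi(\lambda)-\inp{\lambda}{p}\}.
\]
The variable inside the expectation is bounded by $\|\lambda\|_\infty$, so $\Phi$ is finite and concave, and $\nabla\Phi=\phi$.
It follows that
\begin{equation}\label{eq:dual}
\Phi(\lambda)=\min_{p\in\gP}\{\inp{\lambda}{p}+R(p)\},\quad\text{with the minimum attained at }p=\phi(\lambda).
\end{equation}
We have $\min R=0$, and the range of $R$ is the \emph{penalty} of the perturbation,
\[
\Pen(\gD)=\max_iR(e_i)=\max_i\E\big[\max_jr_j-r_i\big].
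\]

\subsection{Regularizers between the Shannon entropy and the log-barrier}
\begin{definition}
A function $\psi\in C^2(0,1]$ with $\psi''>0$ is \emph{admissible} if $p\psi''(p)$ is nonincreasing and $p^2\psi''(p)$ is nondecreasing.
We set $\psi(0)=\psi(0+)\in(-\infty,\infty]$ and $\Psi(p)=\sum_i\psi(p_i)$.
\end{definition}
The two extreme cases are the Shannon entropy and the log-barrier.
All Tsallis entropies with parameter in $(0,1)$ lie between them, and positive combinations of admissible functions are admissible.
With $D_\Psi$ denoting the Bregman divergence, the stability term and the penalty of FTRL are
\[
S_\Psi(w,\ell;\eta)=\sup_{q\in\gP}\Big\{\inp{\ell}{w-q}-\frac1\eta D_\Psi(q,w)\Big\},\qquad
\Pen(\Psi)=\Psi(e_1)-\Psi(\one/K).
\]
Since $\psi''$ is nonincreasing, maximizing over each coordinate separately gives the local-norm bound
\begin{equation}\label{eq:local}
S_\Psi(w,\ell;\eta)\le\frac\eta2\sum_i\frac{\ell_i^2}{\psi''(w_i)}\qquad\text{for }\ell\ge0 .
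\end{equation}
The corresponding property of a perturbation is the following.
\begin{definition}
A perturbation is \emph{$\psi$-stable} if, for every $i$, $\phi_i$ is positive and $\psi'(\phi_i(\lambda))$ is $1$-Lipschitz in $\lambda_i$.
For smooth $\phi$, this means $-\partial\phi_i/\partial\lambda_i\le1/\psi''(\phi_i)$.
\end{definition}
When $\psi''$ is a power, this is the differential consistency of \citet{abernethy15}.
For the $1/2$-Tsallis entropy, it is a uniform bound on $-\phi_i^{-3/2}\,\partial\phi_i/\partial\lambda_i$.
\citet{lee25} discuss this route to $O(\sqrt{KT})$ regret and attribute it to Bubeck.

Let $K_0=K$ and $K_{j+1}=\log K_j$, and let $\log^*K$ be the first $j$ with $K_j\le1$.
Our results are expressed through
\begin{equation}\label{eq:gamma}
\Gamma(\psi)=\sum_{j=0}^{\log^*K-1}V(K_j),\qquad\text{where}\quad V(x)=\psi'(x/K)-\psi'(1/K).
\end{equation}
This quantity is linear in $\psi$, and Table~\ref{tab} gives examples.
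Since $\psi'$ is concave, $\Pen(\Psi)\ge D_\psi(1,1/K)\ge V(K)/4$.
Therefore
\begin{equation}\label{eq:logstar}
\Gamma(\psi)\le4\Pen(\Psi)\log^*K .
\end{equation}

\begin{table}[t]
\centering
\caption{Orders of $\Pen(\Psi)$ and $\Gamma(\psi)$, and the right tail of the perturbation in Theorem~\ref{thm:upper}.
The exponent $\gamma\in(0,1)$ is fixed.
For the log-barrier, the penalty is taken over $\{q:\min_iq_i\ge1/T\}$.}\label{tab}
\vspace{0.4em}
\begin{tabular}{lcccl}
\toprule
Regularizer & $\psi''(p)$ & $\Pen(\Psi)$ & $\Gamma(\psi)$ & Tail of the counterpart\\
\midrule
Shannon entropy & $p^{-1}$ & $\log K$ & $\log K$ & exponential\\
$(1-\gamma)$-Tsallis entropy & $p^{-1-\gamma}$ & $K^\gamma$ & $K^\gamma\log^*K$ & Fr\'echet-type, index $1/\gamma$\\
Log-barrier & $p^{-2}$ & $O(K\log T)$ & $K\log^*K$ & Fr\'echet-type, index $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main result}
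We first describe the mapping from FTPL to FTRL exactly.
We then state the construction in the opposite direction, its optimality, and two applications.

\begin{theorem}\label{thm:map}
Let $\chi_1,\dots,\chi_K\in C^2(0,\infty)$ satisfy $\chi_i''>0$ and $\chi_i'(0+)=-\infty$.
Let $r_i=-\chi_i'(E_i)$ for independent standard exponential variables $E_i$.
Then
\[
\phi(\lambda)=\int_0^\infty x(s,\lambda)\,e^{-s}\dd s,\qquad\text{where}\quad
x(s,\lambda)=\argmin_{x>0,\ \sum_ix_i=s}\Big\{\inp{\lambda}{x}+\sum_i\chi_i(x_i)\Big\}.
\]
\end{theorem}
A distribution function $F$ with a positive continuous density on its support $(\nu,\infty)$ corresponds to $\chi'(x)=-F^{-1}(e^{-x})$.
So FTPL with independent noise of this kind is the average of separable FTRL over an exponentially distributed total mass.
The Fr\'echet distribution with shape $\alpha$ has $\chi'(x)=-x^{-1/\alpha}$, and homogeneity gives
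\[
\phi(\lambda)=\E\big[x(1,G^{1/\alpha}\lambda)\big],\qquad G\sim\mathrm{Gamma}(2,1).
\]
Here $x(1,\cdot)$ is FTRL with the $(1-1/\alpha)$-Tsallis entropy for $\alpha>1$, and with the log-barrier for $\alpha=1$.
The correspondence that \citet{kim} and \citet{lee24} inferred from two-armed bandits is thus an identity for every $K$, once the learning rate is randomized.
Pairing quantile functions with separable regularizers goes back to \citet{natarajan}, and random thresholds play a similar role in priority sampling \citep{duffield}.

Averaging does not preserve local-norm bounds, so the choice $\chi=\psi$ does not give a counterpart of $\Psi$ in general.
Our main theorem shows that a different $\chi$ does.

\begin{theorem}\label{thm:upper}
For every $K\ge2$ and every admissible $\psi$, there is an explicit $\psi$-stable perturbation $\gD_\psi$ with i.i.d.\ coordinates whose regularizer $R$ has the following properties.
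\begin{enumerate}
\item[(i)] $R-\Psi$ is convex on $\gP^\circ$.
\item[(ii)] $0\le R(q)\lesssim\Psi(q)-\Psi(\one/K)+\Gamma(\psi)$ for all $q\in\gP$.
\item[(iii)] If $\psi(0)<\infty$, then $R(e_i)-R(p)\lesssim\Psi(e_i)-\Psi(p)+(1-\|p\|_\infty)\Gamma(\psi)$ for all $i$ and $p\in\gP^\circ$.
\end{enumerate}
Moreover, for all $\hat\ell_1,\dots,\hat\ell_T\in\sR^K$, all $\eta_1\ge\dots\ge\eta_T>0$ and all $q\in\gP$ with $R(q)<\infty$, FTPL with $\gD_\psi$ satisfies, with $1/\eta_0=0$,
\begin{equation}\label{eq:transfer}
\sum_{t=1}^T\inp{\hat\ell_t}{w_t-q}\le\sum_{t=1}^TS_\Psi(w_t,\hat\ell_t;\eta_t)+\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\big(R(q)-R(w_t)\big).
\end{equation}
\end{theorem}
With $\Psi$ in place of $R$, (\ref{eq:transfer}) is the standard regret inequality of FTRL.
Consider any feedback model, and any rule that turns each $w\in\gP^\circ$ into an action distribution and a loss estimator.
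If the rule bounds the stability term and the cost of exploration for FTRL, it gives the same bounds for FTPL.
By (ii) and (\ref{eq:logstar}), a worst-case bound obtained in this way loses at most a factor $O((\log^*K)^{1/2})$ at the rate $\sqrt T$, and $O((\log^*K)^{1/3})$ at the rate $T^{2/3}$.
Property (iii) is the form needed for BOBW, since its extra term is linear in the probability of not playing the leader.

The iterated logarithm cannot be removed.

\begin{theorem}\label{thm:lower}
Let $\psi$ be admissible and let $\gD$ be any perturbation, with arbitrarily dependent coordinates.
If $\gD$ is $\psi$-stable, then $\Pen(\gD)\gtrsim\Pen(\Psi)+\Gamma(\psi)$.

The same lower bound holds for any number $P$ with the following property: for some $\varepsilon>0$, FTPL with $\gD$, $\eta_t=1$ and $\hat\ell_t=\ell_t$ satisfies
\begin{equation}\label{eq:second}
\sum_{t=1}^T\inp{\ell_t}{w_t-e_i}\le P+\frac12\sum_{t=1}^T\sum_{j=1}^K\frac{\ell_{t,j}^2}{\psi''(w_{t,j})}
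\end{equation}
for all $T$, all $i$ and all $\ell_1,\dots,\ell_T\in[-\varepsilon,\varepsilon]^K$.
Here $1/\psi''(0)=0$.
\end{theorem}
In contrast, FTRL with the regularizer $4\Psi$ satisfies (\ref{eq:second}) with $P=4\Pen(\Psi)$; see Appendix~\ref{app:lower}.
Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{corollary}\label{cor}
For every admissible $\psi$, the least penalty of a $\psi$-stable perturbation is $\asymp\Pen(\Psi)+\Gamma(\psi)$, and i.i.d.\ perturbations attain this order.
In particular, over all perturbations with continuously differentiable positive $\phi$,
\[
\inf_{\gD}\ \Pen(\gD)\cdot\sup_{\lambda,i}\frac{-\partial\phi_i(\lambda)/\partial\lambda_i}{\phi_i(\lambda)^{3/2}}\ \asymp\ \sqrt K\,\log^*K .
\]
\end{corollary}
The second statement follows because the product is invariant under rescaling $r$.
For Tsallis-INF, the same product is of order $\sqrt K$.
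Hence no perturbation can be shown to achieve $O(\sqrt{KT})$ regret by combining its penalty with a uniform bound on this ratio.
Corollary~\ref{cor} is not a lower bound on the worst-case regret in multi-armed bandits, where the rank-based analysis of \citet{honda} and \citet{lee24} gives $O(\sqrt{KT})$.
It shows that they could not have followed the analysis of Tsallis-INF, whatever noise they had chosen.

We now apply Theorem~\ref{thm:upper} to two problems with a parameter $d\le K$.
Both use geometric resampling \citep{neu}, so $w_t$ is never computed.
\begin{itemize}
\item \emph{Feedback graph.}
A known undirected graph on $[K]$ has all self-loops and independence number $d$.
Playing an arm reveals the losses in its neighborhood $N(\cdot)$.
We set $\hat\ell_{t,i}=1[I_t\in N(i)]\,\ell_{t,i}M_{t,i}$, where $M_{t,i}$ counts fresh FTPL draws up to the first one in $N(i)$.
\item \emph{Expert advice.}
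Each of $K$ experts announces a distribution $\pi_{t,i}$ over $d$ actions with costs $c_t\in[0,1]^d$, and $\ell_{t,i}=\inp{\pi_{t,i}}{c_t}$.
The learner draws $a_t\sim\pi_{t,I_t}$ and observes $c_t(a_t)$.
We set $\hat\ell_{t,i}=\pi_{t,i}(a_t)c_t(a_t)M_t$, where $M_t$ counts fresh draws of an expert and an action until $a_t$ reappears.
\end{itemize}
Let $\xi_t$ indicate that $I_t$ differs from the leader $\argmin_i\hat L_{t,i}$, with ties broken by index.
Define
\begin{gather}
\gamma=\frac1{\log(e^2K/d)},\qquad\kappa=1+\#\{j<\log^*K:K_j>K/d\},\qquad A=\frac{\kappa K^\gamma}{\gamma},\qquad B=d^{1-\gamma},\notag\\
\mu_t=\frac1t+\frac1{t^2}\sum_{s<t}s\,\xi_s,\qquad
\eta_t=\Big(1+\frac BA\sum_{s\le t}\mu_s^{2\gamma-1}\Big)^{-1/2}.\label{eq:rate}
\end{gather}
We always have $\kappa\le1+\log^*K$, and $\kappa\le3$ as soon as $K/d\ge\log\log K$.

\begin{theorem}\label{thm:bobw}
Let $\psi''(p)=p^{-1-\gamma}$, $D=\kappa d\log(e^2K/d)$ and $T\ge2$.
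In both problems, FTPL with $\gD_\psi$ and the learning rate (\ref{eq:rate}) satisfies $\Reg(T)\lesssim\sqrt{DT}$.
If $\Reg(T)\ge\Delta\sum_t\Pr[I_t\ne i^*]-C$ for some $i^*$, $\Delta\in(0,1]$ and $C\ge0$, then also
\[
\Reg(T)\lesssim\frac{D\log T}{\Delta}+\sqrt{\frac{CD\log T}{\Delta}}.
\]
\end{theorem}
The condition is the self-bounding constraint of \citet{zimmert}.
It holds with $C=0$ for stochastic losses with a unique optimal arm and minimum gap $\Delta$.
Apart from $\kappa$, these are the orders obtained by FTRL with the Tsallis entropy \citep{kale,eldowa,ito}.
To our knowledge, this is the first BOBW guarantee for FTPL that scales with the independence number.
For expert advice, it avoids the losses caused by the surrogate probabilities of \citet{lee26}.
The rate (\ref{eq:rate}) is a variant of stability-penalty matching \citep{ito} that uses only the arms actually played.

Our last result concerns the index $\alpha=1$.
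The perturbation then has infinite mean, which excludes it from the analysis of \citet{lee24}.

\begin{theorem}\label{thm:one}
In multi-armed bandits with $T\ge K$, let $\psi(p)=-\log p$ and $\eta_t^2=K\log T/(1+\sum_{s<t}\ell_{s,I_s}^2)$.
Then FTPL with $\gD_\psi$ and geometric resampling satisfies
\[
\Reg(T)\lesssim\sqrt{K\log T\,\Big(1+\E\sum\nolimits_t\ell_{t,I_t}^2\Big)}+K .
\]
\end{theorem}
Bounds in terms of the squared losses of the played arms are characteristic of the log-barrier \citep{foster,wei}.

\section{Proof Outline}
This section constructs $\gD_\psi$ and proves Theorem~\ref{thm:upper} from a sequence of lemmas.
It then sketches the remaining arguments.
The appendices contain the full proofs of all lemmas and of the other theorems.

\subsection{Regret decomposition}
The following lemma is the usual analysis of FTRL \citep[Chapter 28]{lattimore}, applied to (\ref{eq:dual}).
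It is proved, with Theorem~\ref{thm:map}, in Appendix~\ref{app:map}.

\begin{lemma}\label{lem:decomp}
If $\phi$ takes values in $\gP^\circ$, and $R-\Psi$ is differentiable and convex on $\gP^\circ$, then (\ref{eq:transfer}) holds.
\end{lemma}

\subsection{Construction of the perturbation}
Theorem~\ref{thm:upper} is invariant under scaling $\psi$ and $r$ by the same factor, so we assume $\psi''(1/K)=K$.
Put
\[
b(x)=(x/K)\,\psi''(x/K),\qquad 0<x\le K .
\]
Then $b(1)=1$, $b$ is nonincreasing, $xb(x)$ is nondecreasing, and $V(x)=\int_1^xb(y)\dd y/y$.
Let $\Log x=\max\{3,\log x\}$.
For a positive nonincreasing function $h$ on $(0,\infty)$, define
\[
(\gT h)(x)=\frac{h(\Log x)}{\Log x},\qquad\gS h=\sum_{n\ge0}\gT^nh .
\]
Let $J\ge1$ be the least integer with $b(K)\ge2^{-J}$.
For $1\le j\le J$, let $n_j=\max\{x\le K:b(x)\ge2^{-j}\}$ and $k_j=\Log n_j$.
Note that $n_j\ge2$ and $n_J=K$.
Start from
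\[
f_0(x)=\frac1x\min\Big\{1,\inf_{0<y\le1}(x+y)b(y)\Big\}.
\]
For $j=1,\dots,J$ in turn, put $g_j=\gS(f_0+\dots+f_{j-1})$ and
\[
\sigma_j=\min\Big\{\sigma\ge4k_j:\frac{\sigma}{g_j(\sigma)}\ge2^j\Big\},\qquad
c_j=\frac{12k_j}{2^j\sigma_j},\qquad
f_j(x)=c_j\min\Big\{1,\frac{e^{3\sigma_j}}x\Big\}.
\]
Finally, let $f=f_0+\dots+f_J$, $g=\gS f$ and $W(x)=x/g(x)$.
The perturbation $\gD_\psi$ is
\begin{equation}\label{eq:noise}
r_i=-\chi'(E_i),\qquad\chi'(x)=400\int_1^{Kx}\frac{g(y)}y\dd y .
\end{equation}
Sampling it requires only the evaluation of one fixed univariate function.
We have not optimized the constants.

\begin{lemma}\label{lem:prop}
The construction has the following properties.
\begin{enumerate}
\item[(a)] $W$ is convex, $W(x)/x$ is nondecreasing, and $W(x)/x^2$ is nonincreasing.
\item[(b)] $g(x)=f(x)+1/W(\Log x)$.
\item[(c)] $b\le g\le7b$ on $(0,1]$.
\item[(d)] $W(\sigma_j)\ge2^{j-1}$, and either $\sigma_j=4k_j$ or $W(\sigma_j)\le2^j$.
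\end{enumerate}
\end{lemma}

\subsection{Stability term}
Fix $\lambda$ and let $Q_i(s)=Kx_i(s,\lambda)$.
By Theorem~\ref{thm:map}, $K\phi_i$ is an average of $Q_i(s)$, and we will see that $-\partial\phi_i/\partial\lambda_i$ is controlled by the average of $W(Q_i(s))$.
Since $W$ is convex, we need a reverse form of Jensen's inequality.
The following lemma provides it and is the core of the paper.

\begin{lemma}\label{lem:key}
Let $Q:(0,\infty)\to(0,\infty)$ be $C^1$ with $0\le Q'(s)\le W(Q(s))/W(s)$, and suppose $u=\int_0^\infty Q(s)e^{-s}\dd s\le K$.
Then
\[
\int_0^\infty W(Q(s))\,e^{-s}\dd s\le400\,\frac{u}{b(u)} .
\]
\end{lemma}
The dangerous curves are those with $Q(s)\approx e^s$ over a long range, since they make $W(Q)$ huge while $u$ stays moderate.
By Lemma~\ref{lem:prop}(b), $\Log Q$ obeys the same differential inequality as $Q$.
So once $\Log Q$ falls below a line through the origin of slope less than one, it stays below that line.
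This is the purpose of $\gS$.
The function $f_j$ then forces $\Log Q$ below such a line by the time $s=2\sigma_j$.
Lemmas~\ref{lem:prop} and~\ref{lem:key} are proved in Appendix~\ref{app:stab}.

\subsection{Penalty term}
Each application of $\gT$ adds a copy of $\psi'$ on an exponentially larger scale.
The $j$-th copy costs $O(V(K_j))$, which is the origin of $\Gamma(\psi)$.
The next two lemmas are proved in Appendix~\ref{app:pen}.

\begin{lemma}\label{lem:cost}
We have $\chi''\lesssim\psi''$ on $(0,1/K]$, and $\chi'(s)\lesssim\Gamma(\psi)(1+\log s)$ for $s\ge1$.
\end{lemma}

\begin{lemma}\label{lem:pen}
The regularizer of $\gD_\psi$ satisfies (ii) and (iii) of Theorem~\ref{thm:upper}.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $v_i=1/\chi''(x_i(s,\lambda))=W(Q_i)/(400K)$.
The point $x(s,\lambda)$ is determined by $\sum_ix_i=s$ and the condition that $\lambda_i+\chi'(x_i)$ does not depend on $i$.
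Differentiating these conditions gives
\begin{equation}\label{eq:deriv}
\frac{\partial x}{\partial s}=\frac{v}{\sum_jv_j},\qquad-\nabla_\lambda x=\diag(v)-\frac{vv^\top}{\sum_jv_j}.
\end{equation}
The numbers $Q_j(s)$ have mean $s$, so the convexity of $W$ yields
\[
0\le Q_i'(s)=\frac{W(Q_i(s))}{\frac1K\sum_jW(Q_j(s))}\le\frac{W(Q_i(s))}{W(s)}.
\]
Lemma~\ref{lem:key} with $u=K\phi_i$ now gives $\int_0^\infty v_ie^{-s}\dd s\le\phi_i/b(K\phi_i)=1/\psi''(\phi_i)$.

We have $v_i\le1/\chi''(s)$, which grows at most quadratically, so we may differentiate under the integral in Theorem~\ref{thm:map}.
By (\ref{eq:deriv}), $H=-\nabla\phi(\lambda)$ is continuous in $\lambda$, is positive semidefinite with kernel $\sR\one$, and satisfies
\[
H\preceq\big(\nabla^2\Psi(\phi(\lambda))\big)^{-1}.
\]
The diagonal entries show that $\gD_\psi$ is $\psi$-stable.
The map $\phi$ is injective on $\one^\perp$ because $H$ is positive definite there, and it is onto $\gP^\circ$ by Lemma~\ref{lem:balance}(a) in Appendix~\ref{app:map}.
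It is therefore a $C^1$ diffeomorphism from $\one^\perp$ to $\gP^\circ$, and $\nabla R(\phi(\lambda))=-\lambda$ along $\gP^\circ$.
The second derivative of $R$ in a tangent direction $z=Hy$ is thus $y^\top Hy$.
Since $H^{1/2}\nabla^2\Psi H^{1/2}\preceq I$, we have $z^\top\nabla^2\Psi\,z\le y^\top Hy$.
This proves (i).
Lemma~\ref{lem:pen} gives (ii) and (iii), and Lemma~\ref{lem:decomp} gives (\ref{eq:transfer}). \qed

\subsection{Proof sketch of Theorems~\ref{thm:lower}, \ref{thm:bobw} and~\ref{thm:one}}
For the lower bound, let one arm compete against a random half of the others.
After a suitable shift, it wins with probability $O(1/K)$.
By stability, a bonus $\delta\asymp V(2^k)$ raises this probability to at most $2^k/K$.
However, the random half misses the $k$ highest perturbations with probability $2^{-k}$.
Hence only $2^{O(k)}$ perturbations can lie within $\delta$ of the $k$-th highest.
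Passing from rank $k$ to rank $2^{O(k)}$ therefore costs $\delta$, and about $\log^*K$ such steps are needed to reach a typical arm.
A second-moment argument makes this valid without independence or exchangeability (Appendix~\ref{app:lower}).

Theorems~\ref{thm:bobw} and~\ref{thm:one} follow by inserting FTRL estimates into (\ref{eq:transfer}).
Their proofs in Appendix~\ref{app:bandit} make no use of the density of the perturbation.

\section{Conclusion}
We showed that every symmetric separable regularizer between the Shannon entropy and the log-barrier can be replaced by an i.i.d.\ perturbation with the same stability.
We also determined the least penalty of such a replacement, which is larger by a factor $O(\log^*K)$ in general and $\Theta(\log^*K)$ for the Tsallis entropy.
Our perturbation depends on $K$, and the regret inequality uses one learning rate for the whole regularizer.
Separate rates for different arms or components, and combinatorial action sets, are not covered.

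\appendix

\section{Proofs for the mapping and the regret decomposition}\label{app:map}
\subsection{Proof of Theorem~\ref{thm:map}}
FTPL selects the smallest of the independent variables $Y_i=\lambda_i+\chi_i'(E_i)$.
Their minimum is less than $\bar\theta=\min_i\{\lambda_i+\chi_i'(\infty)\}\le\infty$.
For $\theta<\bar\theta$, let $x_i(\theta)=(\chi_i')^{-1}(\theta-\lambda_i)$, so that $\Pr[Y_i>\theta]=e^{-x_i(\theta)}$.
The function $s(\theta)=\sum_ix_i(\theta)$ is an increasing $C^1$ diffeomorphism from $(-\infty,\bar\theta)$ to $(0,\infty)$.
The first-order conditions show that $x(\theta)=x(s(\theta),\lambda)$.
Therefore
\[
\phi_i(\lambda)=\int_{-\infty}^{\bar\theta}x_i'(\theta)e^{-s(\theta)}\dd\theta
=\int_0^\infty\frac{\partial x_i(s,\lambda)}{\partial s}e^{-s}\dd s
=\int_0^\infty x_i(s,\lambda)e^{-s}\dd s .
\]
The boundary terms in the last step vanish because $0<x_i(s,\lambda)\le s$. \qed

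\subsection{Proof of Lemma~\ref{lem:decomp}}
Let $F_t(L)=\Phi(\eta_tL)/\eta_t$ and $F_0=0$.
The interior point $w_t$ minimizes $\inp{\hat L_t}{p}+R(p)/\eta_t$, and $D_R\ge D_\Psi$.
With $p=\phi(\eta_t\hat L_{t+1})$, this gives
\[
F_t(\hat L_{t+1})-F_t(\hat L_t)=\inp{\hat\ell_t}{p}+\frac{D_R(p,w_t)}{\eta_t}\ge\inp{\hat\ell_t}{w_t}-S_\Psi(w_t,\hat\ell_t;\eta_t).
\]
By (\ref{eq:dual}), we also have
\[
F_t(\hat L_t)-F_{t-1}(\hat L_t)\ge\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)R(w_t),\qquad
F_T(\hat L_{T+1})\le\inp{\hat L_{T+1}}{q}+\frac{R(q)}{\eta_T}.
\]
Summing the first two inequalities over $t$ and applying the third proves (\ref{eq:transfer}). \qed

\subsection{Balancing the arms}
Part (a) of the next lemma is known; see \citet{norets}.
\begin{lemma}\label{lem:balance}
Let $\gD$ be any perturbation.
\begin{enumerate}
\item[(a)] Every $p\in\gP^\circ$ equals $\phi(\lambda)$ for some $\lambda$.
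\item[(b)] Let $S$ be a uniformly random subset of $[K]$, independent of $r$.
There is a $\lambda$ such that, for every $i$, $\Pr[r_i-\lambda_i>r_j-\lambda_j\text{ for all }j\in S\setminus\{i\}]\le2/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi(\lambda)-\inp{\lambda}{p}$ is concave, differentiable and invariant under adding multiples of $\one$.
By dominated convergence, its asymptotic slope in a nonconstant direction $y$ is $\min_jy_j-\inp{y}{p}<0$.
Hence it has a maximizer, at which $\phi(\lambda)=p$.

For (b), apply the same argument to
\[
\E\Big[1[S\ne\emptyset]\Big(\min_{j\in S}(\lambda_j-r_j)-\min_{j\in S}(-r_j)-\frac1{|S|}\sum_{j\in S}\lambda_j\Big)\Big].
\]
At a maximizer, each arm belongs to $S$ and wins within $S$ with probability $(1-2^{-K})/K$.
The event $i\in S$ has probability $1/2$ and is independent of $r$ and $S\setminus\{i\}$, which gives the claim.
\end{proof}

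\section{Counterpart of a regularizer: Stability}\label{app:stab}
\subsection{Proof of Lemma~\ref{lem:prop}}
Let $\mathcal C$ be the cone of positive functions $h$ on $(0,\infty)$ for which $xh(x)$ is concave.
For $h\in\mathcal C$, the function $xh(x)$ is an infimum of affine functions $a+a'x$ with $a,a'\ge0$.
In particular, $h$ is continuous and nonincreasing, and $xh(x)$ is nondecreasing.

We claim that $\gT$ preserves $\mathcal C$.
The function $x\,\gT h(x)$ is an infimum of functions $ax/(\Log x)^2+a'x/\Log x$.
For $n\in\{1,2\}$, the function $x/(\Log x)^n$ is linear up to $e^3$, and its slope drops at $e^3$.
Beyond that point its second derivative is $n(n+1-\log x)/(x\log^{n+2}x)\le0$.
It is thus concave, which proves the claim.

For $n\ge1$ we have $\gT^nh\le3^{-n}h(3)$.
Hence $\gS$ also preserves $\mathcal C$, and
\begin{equation}\label{eq:S}
h\le\gS h\le h+h(3)/2 .
\end{equation}
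For $x,y\in(0,1]$ we have $(x+y)b(y)\ge xb(x)$.
Indeed, $b(y)\ge b(x)$ if $y\le x$, and $yb(y)\ge xb(x)$ if $y\ge x$.
Together with $xb(x)\le1$ and the choice $y=x$, this shows $b\le f_0\le2b$ on $(0,1]$.
For $x\ge1$ we have $f_0(x)=1/x$.
All the functions $f_j$ lie in $\mathcal C$, and so do $g_j$ and $g$.

(a) The monotonicity statements follow from $g\in\mathcal C$.
We have $W(x)=x^2/(xg(x))$, and $x^2/y$ is jointly convex and decreasing in $y>0$.
So $W$ is convex.

(b) This is the identity $g=f+\gT g$.

(c) Since $c_j\le3\cdot2^{-j}$, we have $f\le f_0+3$ and $f(3)\le4$.
By (\ref{eq:S}), $b\le g\le2b+5\le7b$ on $(0,1]$.

(d) By (\ref{eq:S}), $0\le g-g_j\le\frac32\sum_{i\ge j}c_i\le9\cdot2^{-j}$.
As $\sigma_j\ge12$, we obtain $1/W(\sigma_j)\le2^{-j}(1+9/12)\le2^{1-j}$.
If $\sigma_j>4k_j$, then $W(\sigma_j)\le\sigma_j/g_j(\sigma_j)=2^j$ by continuity. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
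Since $Q$ is nondecreasing, $Q(s)\le ue^s$.
We will use the following comparison principle twice.
Let $y>0$ be locally Lipschitz with $y'(s)\le W(y(s))/W(s)$ almost everywhere, and let $\theta<1$.
Then
\begin{equation}\label{eq:compare}
y(s_0)\le\theta s_0\quad\Longrightarrow\quad y(s)\le\theta s\ \text{ for all }s\ge s_0 .
\end{equation}
Indeed, as long as $y(s)\le s$, Lemma~\ref{lem:prop}(a) gives $y'\le y/s$.
So $y(s)/s$ is nonincreasing and never reaches $1$.

\paragraph{Case 1. $u<1/e$.}
Here $Q(1)\le eu<1$, so (\ref{eq:compare}) gives $Q(s)\le eu\max\{1,s\}$.
By Lemma~\ref{lem:prop}(a) and (c),
\[
\int_0^\infty W(Q)e^{-s}\dd s\le e^2W(u)\int_0^\infty(1+s^2)e^{-s}\dd s\le3e^2\frac u{b(u)}.
\]

\paragraph{Case 2. $u\ge1/e$.}
Let $j\ge1$ be the least index with $u\le n_j$.
If $u\ge1$, then $1/u\le b(u)\le2^{1-j}$.
If $u<1$, then $j=1$ and $b(u)\le1/u\le e$.
In both cases
\begin{equation}\label{eq:level}
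2^j\le2e\min\{u,1/b(u)\}.
\end{equation}
Write $k,\sigma,c$ for $k_j,\sigma_j,c_j$.
Let $\epsilon=k/\sigma\le1/4$ and $y(s)=\Log Q(s)$.
Then $y(s)\le s+k$, and by Lemma~\ref{lem:prop}(b), almost everywhere,
\begin{equation}\label{eq:ode}
y'(s)\le\frac{Q'(s)}{Q(s)}\le\frac1{g(Q(s))W(s)}\le\frac{W(y(s))}{W(s)} .
\end{equation}

\emph{The integral over $s\le2\sigma$.}
In this range $y\le3\sigma$, so $f_j(Q)=c$ and
\begin{equation}\label{eq:margin}
g(Q)\ge c+1/W(y).
\end{equation}
If $\sigma=4k$, then $c=3\cdot2^{-j}$.
Otherwise $W(y)\le9W(\sigma)\le9\cdot2^j$ by Lemma~\ref{lem:prop}(a) and (d).
In both cases $W(Q)=Q/g(Q)\le9\cdot2^jQ$.
This range therefore contributes at most $9\cdot2^ju$.

\emph{The value of $y$ at $2\sigma$.}
For $s\in[\sigma,2\sigma]$, Lemma~\ref{lem:prop}(d) and (a) give
\[
cW(s)\ge6\epsilon,\qquad\frac{W(s)}{W(y)}\ge\frac{W(s)}{W(s+k)}\ge(1+\epsilon)^{-2}\ge1-2\epsilon .
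\]
By (\ref{eq:ode}) and (\ref{eq:margin}), $y'\le1/(1+4\epsilon)\le1-2\epsilon$ on this interval, where we used $\epsilon\le1/4$.
Hence
\[
y(2\sigma)\le(\sigma+k)+(1-2\epsilon)\sigma=(1-\epsilon/2)\,2\sigma .
\]

\emph{The integral over $s\ge2\sigma$.}
By (\ref{eq:compare}) and (\ref{eq:ode}), $y(s)\le(1-\epsilon/2)s$ throughout this range.
Lemma~\ref{lem:prop}(b) gives $W(Q)\le QW(y)\le e^yW(s)$.
Substituting $s=2\sigma z$ and using $k\ge3$, we obtain
\[
\int_{2\sigma}^\infty W(Q)e^{-s}\dd s\le W(\sigma)\int_{2\sigma}^\infty\frac{s^2}{\sigma^2}e^{-\epsilon s/2}\dd s
=8\sigma W(\sigma)\int_1^\infty z^2e^{-kz}\dd z\le8\sigma W(\sigma)e^{-k}.
\]
If $\sigma=4k$, then $W(\sigma)\le\sigma/c$, and the last expression is at most $\frac{128}3k^2e^{-k}2^j\le384e^{-3}2^j\le53\cdot2^ju$.
Otherwise $W(\sigma)\le2^j$, and $\sigma=W(\sigma)g(\sigma)\le7\cdot2^j\le14eu$ by (\ref{eq:level}).
The last expression is then at most $16\cdot2^ju$.

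In total, the integral is at most $62\cdot2^ju$.
By (\ref{eq:level}), this is at most $400u/b(u)$. \qed

\section{Counterpart of a regularizer: Penalty}\label{app:pen}
\subsection{Proof of Lemma~\ref{lem:cost}}
We have $\chi''(x)/\psi''(x)=400\,g(Kx)/b(Kx)$, so the first claim is Lemma~\ref{lem:prop}(c).

Write $I_h(x)=\int_1^xh(y)\dd y/y$, and let $1\le x\le K$.
Since $b(y)\ge1/y=f_0(y)$ on $[1,K]$, we have $I_{f_0}(x)\le V(x)$.
In particular, $\Gamma(\psi)\ge V(K)\ge1/2$.
For $j\ge1$, the bound $k_j\le5\log n_j$ gives
\[
I_{f_j}(x)\le c_j\min\{\log x,3\sigma_j+1\}\lesssim2^{-j}\log\min\{x,n_j\}=\int_1^x2^{-j}1[y\le n_j]\frac{\dd y}y .
\]
As $\sum_j2^{-j}1[y\le n_j]\le2b(y)$, it follows that $I_f(x)\lesssim V(x)$.

For $x\ge e^3$, a change of variables gives
\[
I_{\gT g}(x)=g(3)+\int_3^{\log x}\frac{g(y)}y\dd y\le I_g(\log x),
\]
because $I_g(3)\ge g(3)\log3\ge g(3)$.
Hence $I_g(x)\le I_f(x)+I_g(\log x)$.
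For $x<e^3$ we have $I_g(x)\le3g(1)\le21$.
Iterating from $x=K$ yields $I_g(K)\lesssim\Gamma(\psi)+1\lesssim\Gamma(\psi)$.
Finally, $\chi'(s)\le400(I_g(K)+7\log s)$ for $s\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:pen}}
Let $X(x)=\sum_i\chi(x_i)$, and let $F(s,\lambda)$ be the optimal value of the program in Theorem~\ref{thm:map}.
Its gradient in $\lambda$ is $x(s,\lambda)$, and $F(s,0)=X(s\one/K)$.
Therefore
\[
\Phi(\lambda)=\int_0^\infty\big(F(s,\lambda)-X(s\one/K)\big)e^{-s}\dd s,
\]
since both sides vanish at $0$ and have gradient $\phi$.
Using $F(s,\lambda)\le s\inp{\lambda}{q}+X(sq)$ and (\ref{eq:dual}), we obtain
\begin{align}
R(q)&\le\int_0^\infty\big(X(sq)-X(s\one/K)\big)e^{-s}\dd s,\label{eq:Rq}\\
R(\phi(\lambda))&=\int_0^\infty\big(X(x(s,\lambda))-X(s\one/K)\big)e^{-s}\dd s.\label{eq:Rp}
\end{align}

\paragraph{Property (ii).}
Lemma~\ref{lem:prop}(a) gives $s^2\chi''(sy)\le\max\{1,s\}\chi''(y)$.
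Hence
\[
X(sq)-X(s\one/K)=\sum_iD_\chi(sq_i,s/K)\le\max\{1,s\}\sum_iD_\chi(q_i,1/K).
\]
We now apply Lemma~\ref{lem:cost}, recalling that $\chi'(1/K)=0$.
If $q_i\le1/K$, then $D_\chi(q_i,1/K)\lesssim D_\psi(q_i,1/K)$.
Otherwise $D_\chi(q_i,1/K)\le q_i\chi'(1)\lesssim q_i\Gamma(\psi)$.
Since $\sum_iD_\psi(q_i,1/K)=\Psi(q)-\Psi(\one/K)$, inequality (\ref{eq:Rq}) proves (ii).

\paragraph{Property (iii).}
Here $\chi(0+)$ is finite by Lemma~\ref{lem:cost}, and we normalize it to $0$.
By Lemma~\ref{lem:balance}(a), $p=\phi(\lambda)$ for some $\lambda$.
Neither $R(e_i)$ nor $\Psi(e_i)$ depends on $i$, so we may take $i\in\argmin_j\lambda_j$.
Then $x_i(s,\lambda)$ is the largest coordinate for every $s$, and $p_i=\|p\|_\infty$.
Let $z(s)=s-x_i(s,\lambda)$.
By (\ref{eq:Rq}), (\ref{eq:Rp}), the convexity of $\chi$ and Jensen's inequality,
\begin{equation}\label{eq:split}
R(e_i)-R(p)\le\int_0^\infty z(s)\chi'(s)e^{-s}\dd s-\sum_{j\ne i}\chi(p_j).
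\end{equation}
The function $z$ is nondecreasing and $\int_0^\infty z(s)e^{-s}\dd s=1-p_i$, so $z(1)\le e(1-p_i)$.
By Lemma~\ref{lem:prop}(a), $v_j/x_j\le v_i/x_i$ for all $j$.
So (\ref{eq:deriv}) gives $\partial x_i/\partial s\ge x_i/s$, and $z(s)/s$ is nonincreasing.
Thus $z(s)\le e(1-p_i)\max\{1,s\}$.
By Lemma~\ref{lem:cost}, the integral in (\ref{eq:split}) is $\lesssim(1-p_i)\Gamma(\psi)$.

For the remaining sum, Lemma~\ref{lem:cost} gives $-\chi'(y)\lesssim(\psi'(1/K)-\psi'(y))_+$.
Since $p_i\ge\max\{1/K,p_j\}$,
\[
-\sum_{j\ne i}\chi(p_j)\lesssim\sum_{j\ne i}\int_0^{p_j}\big(\psi'(p_i)-\psi'(y)\big)\dd y\le\Psi(e_i)-\Psi(p).
\]
The last step uses $(1-p_i)\psi'(p_i)\le\psi(1)-\psi(p_i)$. \qed

\section{Lower bound for general perturbations}\label{app:lower}
This appendix proves Theorem~\ref{thm:lower}.
We keep the normalization $b(1)=1$, and we assume that $\gD$ is $\psi$-stable until the last subsection.

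For any $\lambda$, the shifted vector $\tilde r=r-\lambda$ is again a $\psi$-stable perturbation.
Let $\tilde\phi$ be its arm-selection function, let $I$ be the index of its largest coordinate, and let $p=\phi(\lambda)$ be the law of $I$.
Then $\max_jr_j-r_i\ge(\tilde r_I-\tilde r_i)+(\lambda_I-\lambda_i)$.
Taking expectations and averaging over $i\sim p$ cancels the last term, so
\begin{equation}\label{eq:shift}
\Pen(\gD)\ge\sum_ip_i\,\E\big[\max_j\tilde r_j-\tilde r_i\big].
\end{equation}

\subsection{The penalty of the regularizer}
Choose $\lambda$ with $p=\one/K$, using Lemma~\ref{lem:balance}(a).
For $j\ne i$ and $t\ge0$, stability gives
\[
\tilde\phi_j(-te_i)\ge\tilde\phi_j(te_j)\ge(\psi')^{-1}\big(\psi'(1/K)-t\big).
\]
We also have $\E[\max_j\tilde r_j-\tilde r_i]=\int_0^\infty\sum_{j\ne i}\tilde\phi_j(-te_i)\dd t$.
Hence (\ref{eq:shift}) yields
\[
\Pen(\gD)\ge(K-1)\int_0^{1/K}y\psi''(y)\dd y=(K-1)D_\psi(0,1/K).
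\]
The integrand is at least $1$.
Moreover, $\Pen(\Psi)=(K-1)D_\psi(0,1/K)+D_\psi(1,1/K)$ and $D_\psi(1,1/K)\le V(K)$.
We conclude that
\begin{equation}\label{eq:easy}
\Pen(\gD)\ge1/2,\qquad\Pen(\Psi)\le\Pen(\gD)+\Gamma(\psi).
\end{equation}
It remains to prove $\Gamma(\psi)\lesssim\Pen(\gD)$.

\subsection{Gaps between order statistics}
Now choose $\lambda$ as in Lemma~\ref{lem:balance}(b), and let $\tilde r_{(1)}>\dots>\tilde r_{(K)}$ be the ordered coordinates of $\tilde r$.
For a fixed set $S$, let $\rho_i(S)=\Pr[\tilde r_i>\tilde r_j\text{ for all }j\in S\setminus\{i\}]$.
For uniformly random $S$, we then have $p_i\le\E\rho_i(S)\le2/K$.
If arm $i$ has rank less than $k$, then $S$ avoids all arms above it with probability at least $2^{2-k}$.
Hence
\begin{equation}\label{eq:spread}
\Pr[\tilde r_i>\tilde r_{(k)}]\le2^k/K\qquad\text{for all }i\text{ and }k .
\end{equation}

\begin{lemma}\label{lem:gap}
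Let $k\ge6$ and $k'$ be integers with $32^k\le k'\le K$, and let $\delta_k=V(2^k)-V(8)$.
Then $\Pr[\tilde r_{(k)}-\tilde r_{(k')}<\delta_k]\le2^{-k}$.
\end{lemma}
\begin{proof}
Let $\mathcal E_i=\{\tilde r_i+\delta_k>\tilde r_{(k)}\}$.
The event in the lemma implies that at least $k'$ of the events $\mathcal E_i$ occur.
By Markov's inequality, it suffices to show that $\Pr[\mathcal E_i]<16^k/K$ for every $i$.
Suppose that this fails for some $i$.

Let $U=\{j\ne i:\tilde r_j>\tilde r_{(k)}\}$, and for a fixed set $S$ let $Z(S)=\Pr[U\cap S=\emptyset\mid\mathcal E_i]$.
Since $|U|\le k-1$, we have $\E Z(S)\ge2^{1-k}$ for uniformly random $S$.
Let $U_1,U_2$ be independent draws from the conditional law of $U$ given $\mathcal E_i$.
When they are disjoint, $S$ avoids them independently.
By (\ref{eq:spread}),
\[
\operatorname{Var}Z(S)\le\Pr[U_1\cap U_2\ne\emptyset]\le k\max_j\Pr[j\in U\mid\mathcal E_i]\le k\,8^{-k}.
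\]
Chebyshev's inequality gives $\Pr[Z(S)<2^{-k}]\le k2^{-k}\le1/2$.
Markov's inequality gives $\Pr[\rho_i(S)>8/K]\le1/4$.
So we can fix a set $S$ with $Z(S)\ge2^{-k}$ and $\rho_i(S)\le8/K$.

Apply stability to arm $i$ while the losses of the arms outside $S\cup\{i\}$ tend to infinity.
Since $\psi'(8/K)+\delta_k=\psi'(2^k/K)$, we obtain
\[
\Pr\big[\tilde r_i+\delta_k>\tilde r_j\text{ for all }j\in S\setminus\{i\}\big]\le2^k/K .
\]
This event contains $\mathcal E_i\cap\{U\cap S=\emptyset\}$, whose probability is $\Pr[\mathcal E_i]Z(S)\ge8^k/K$.
This is a contradiction.
\end{proof}

\subsection{Summing the gaps}
Let $n$ be the number of indices $j$ with $K_j\ge e^{48}$.
Since $V(x)\le\log x$, the terms of (\ref{eq:gamma}) with $j\ge n$ sum to at most $54$.
If $n=0$, then (\ref{eq:easy}) completes the proof, so assume $n\ge1$.

Put $m_j=\lfloor K_j/8\rfloor$ for $j\le n$.
For $j<n$ we have
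\[
m_{j+1}\ge6,\qquad32^{m_{j+1}}\le\sqrt{K_j}\le m_j,\qquad2^{m_{j+1}}\ge K_j^{1/14}.
\]
Apply Lemma~\ref{lem:gap} to each pair $(k,k')=(m_{j+1},m_j)$.
The values of $k$ are distinct, so with probability at least $1-\sum_{k\ge6}2^{-k}=31/32$,
\[
\tilde r_{(1)}-\tilde r_{(m_0)}\ge\delta:=\sum_{j<n}\delta_{m_{j+1}} .
\]
The arms of rank less than $m_0$ always have total $p$-mass at most $2m_0/K\le1/4$.
So (\ref{eq:shift}) gives $\Pen(\gD)\ge\frac{31}{32}\cdot\frac34\,\delta\ge\delta/2$.

Next we compare $\delta$ with $\Gamma(\psi)$.
For $k\ge6$, the bounds $1/y\le b(y)\le1$ give $\delta_k\ge1/8-1/64$ and $V(8)\le\log8$.
Hence $\delta_k\ge V(2^k)/21$.
The function $y\mapsto V(e^y)$ is concave and vanishes at $0$, so $V(K_j^{1/14})\ge V(K_j)/14$.
Together with (\ref{eq:easy}), this yields
\[
\Gamma(\psi)\le294\,\delta+54\le700\Pen(\gD),
\]
which proves the first statement of Theorem~\ref{thm:lower}.

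\subsection{From the regret inequality to stability}
Assume (\ref{eq:second}).
Fix $\lambda$, $i$ and $0<h\le\varepsilon$.
Move the cumulative loss to $\lambda$ in finitely many rounds, and then alternate between the losses $he_i$ and $-he_i$.
Each pair of rounds adds $h(\phi_i(\lambda)-\phi_i(\lambda+he_i))$ to the left side of (\ref{eq:second}), and at most $h^2/\psi''(\phi_i(\lambda))$ to the right side.
Letting $T\to\infty$ gives
\[
0\le\phi_i(\lambda)-\phi_i(\lambda+he_i)\le h/\psi''(\phi_i(\lambda)).
\]
So $\phi_i$ is Lipschitz in $\lambda_i$, with $-\partial\phi_i/\partial\lambda_i\le1/\psi''(\phi_i)\le\phi_i/\psi''(1)$ almost everywhere.
Since $\phi_i\to1$ as $\lambda_i\to-\infty$, Gr\"onwall's inequality shows that $\phi_i>0$.
Thus $\gD$ is $\psi$-stable.

Next, take $\ell_t=-(a/T)e_i$ in every round and let $T\to\infty$.
Then (\ref{eq:second}) gives $\int_0^a(1-\phi_i(-te_i))\dd t\le P$.
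Letting $a\to\infty$ yields $\Pen(\gD)\le P$, and the first statement applies. \qed

\medskip
For comparison, consider FTRL with $4\Psi$, and let $|y|\le\psi''(1)$.
The maximizer $q\in[0,1]$ of $y(w-q)-4D_\psi(q,w)$ is at most $2w$, because $\psi'(q)-\psi'(w)\ge\psi''(1)\log(q/w)$ for $q\ge w$.
On this range $\psi''\ge\psi''(w)/4$, so the maximum is at most $y^2/(2\psi''(w))$.
The standard FTRL inequality then gives (\ref{eq:second}) with $\varepsilon=\psi''(1)$ and $P=4\Pen(\Psi)$.

\section{Regret bounds for bandit problems}\label{app:bandit}
Let $\E_t$ denote expectation given the past and the environment's choices in round $t$.
A geometric variable $M$ with success probability $\rho$ has $\E M=1/\rho$ and $\E M^n\le n!/\rho^n$.

\subsection{Proof of Theorem~\ref{thm:bobw}}
In both problems the estimates are nonnegative and unbiased, and they satisfy
\begin{equation}\label{eq:moments}
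\E_t\hat\ell_{t,i}^{\,n}\le n!\,w_{t,i}^{1-n},\qquad\sum_iw_{t,i}\E_t\hat\ell_{t,i}^{\,2}\le2d .
\end{equation}
For graphs, $\E_t\hat\ell_{t,i}^{\,n}\le n!\rho_i^{1-n}$ with $\rho_i=\sum_{j\in N(i)}w_{t,j}\ge w_{t,i}$.
The second bound uses the fact that $\sum_iw_{t,i}/\rho_i$ is at most the independence number, for any undirected graph with self-loops \citep{mannor}.
For expert advice, $\E_t\hat\ell_{t,i}^{\,n}\le n!\sum_a\pi_{t,i}(a)^n\rho(a)^{1-n}$ with $\rho(a)=\sum_jw_{t,j}\pi_{t,j}(a)$, and both bounds follow.

Let $m_t=1-\|w_t\|_\infty$.
The leader has the largest probability, so $\E_t\xi_t=m_t$.
Note also that $\gamma\le1/2$ and $1\le A\le AB\le eD$.

\paragraph{Stability term.}
We omit the index $t$, and let $j$ be the leader.
By H\"older's inequality and (\ref{eq:moments}), every set $U$ of arms satisfies
\begin{equation}\label{eq:holder}
\sum_{i\in U}w_i^{1+\gamma}\E_t\hat\ell_i^{\,2}\le2B\Big(\sum_{i\in U}w_i\Big)^\gamma .
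\end{equation}
If $m\ge1/2$, then (\ref{eq:local}) gives $\E_tS_\Psi\le\eta B\le2\eta Bm^\gamma$.

Suppose that $m<1/2$.
For $\eta y\ge-1$, the maximizer $q\in[0,1]$ of $y(w_i-q)-D_\psi(q,w_i)/\eta$ is at most $ew_i$, because $\psi''(p)\ge1/p$.
The maximum is therefore at most $3\eta y^2w_i^{1+\gamma}$.
Subtracting $\hat\ell_j\one$ from $\hat\ell$ does not change $S_\Psi$, so when $\eta\hat\ell_j\le1$ we apply this bound with $y=\hat\ell_i-\hat\ell_j$.
When $\eta\hat\ell_j>1$, we use (\ref{eq:local}).
In both cases,
\[
S_\Psi(w,\hat\ell;\eta)\le3\eta\sum_{i\ne j}w_i^{1+\gamma}\big(\hat\ell_i^{\,2}+\hat\ell_j^{\,2}\big)+\eta^3\hat\ell_j^{\,4}.
\]
As $w_j>1/2$, the second and fourth moments of $\hat\ell_j$ are bounded by absolute constants.
With (\ref{eq:holder}), we conclude that $\E_tS_\Psi\lesssim\eta_tBm_t^\gamma+\eta_t^3$ in every round.

\paragraph{Penalty term.}
We have $V(x)\le K^\gamma\min\{1/\gamma,\log x\}$.
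The $\kappa-1$ terms of (\ref{eq:gamma}) with $K_j>K/d$ are each at most $K^\gamma/\gamma$.
For the remaining terms, $\log K_j$ is at most $1/\gamma$ and decreases by a factor of at least $e$ at each step.
Hence $\Gamma(\psi)\le2A$.
By H\"older's inequality, $\Psi(e_i)-\Psi(w_t)\le2K^\gamma m_t^{1-\gamma}/\gamma$.
Theorem~\ref{thm:upper}(iii) now gives $R(e_i)-R(w_t)\lesssim Am_t^{1-\gamma}$.

\paragraph{Learning rate.}
Since $\mu_t\le1$, we have $\sum_t\eta_t^3\le\sum_t(1+Bt/A)^{-3/2}\le2A$.
By (\ref{eq:rate}),
\[
\frac1{\eta_t}-\frac1{\eta_{t-1}}\le1[t=1]+\frac BA\,\eta_t\mu_t^{2\gamma-1}.
\]
Both $m_t^\gamma$ and $\mu_t^{2\gamma-1}m_t^{1-\gamma}$ are at most $\mu_t^{\gamma-1}(\mu_t+m_t)$.
The sequence $t^2\mu_t$ is nondecreasing, so $\mu_s\le4\mu_t$ for $t/2\le s\le t$.
Consequently $\eta_t^{-2}\ge Bt\mu_t^{2\gamma-1}/(8A)$.
We insert these bounds into (\ref{eq:transfer}), with $q$ the vertex of the best arm.
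Since $\mu_t$ is determined before round $t$, we may replace $m_t$ by $\xi_t$ inside the expectation.
This gives
\begin{equation}\label{eq:almost}
\Reg(T)\lesssim D+\sqrt D\;\E\sum_{t=1}^T\Big(\sqrt{\frac{\mu_t}t}+\frac{\xi_t}{\sqrt{t\mu_t}}\Big).
\end{equation}

Let $N=\sum_{t\le T}\xi_t$.
We have $\sum_t\mu_t\le1+\log T+N$.
By the Cauchy--Schwarz inequality, the first terms in (\ref{eq:almost}) sum to $\lesssim\min\{\sqrt T,\sqrt{(N+\log T)\log T}\}$.
For the second terms, let $N_n\le2^n$ count the rounds $t\le T$ in $[2^n,2^{n+1})$ with $\xi_t=1$.
At the $k$-th of these rounds, $t\mu_t\ge k/2$.
The second terms therefore sum to $\lesssim\sum_n\sqrt{N_n}\lesssim\min\{\sqrt T,\sqrt{N\log T}\}$.
By Jensen's inequality,
\[
\Reg(T)\lesssim D+\min\Big\{\sqrt{DT},\ \sqrt{D(\E N+\log T)\log T}\Big\}.
\]
Together with $\Reg(T)\le T$, this proves $\Reg(T)\lesssim\sqrt{DT}$.
Under the self-bounding constraint, $\E N\le\sum_t\Pr[I_t\ne i^*]\le(\Reg(T)+C)/\Delta$.
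Solving the resulting quadratic inequality for $\Reg(T)$ proves the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:one}}
Let $i^*$ be the best arm, and take $q=(1-K/T)e_{i^*}+\one/T$.
Comparing with $q$ in place of $e_{i^*}$ costs at most $K$.
By Theorem~\ref{thm:upper}(ii), $R(q)\lesssim K\log T+K\log^*K\lesssim K\log T$.
Since $R\ge0$, the penalty term in (\ref{eq:transfer}) is $\lesssim(K\log T)/\eta_T$.

The estimate is $\hat\ell_t=\ell_{t,I_t}M_te_{I_t}$, where $M_t$ is geometric with success probability $w_{t,I_t}$.
By (\ref{eq:local}), $S_\Psi\le\frac{\eta_t}2(w_{t,I_t}M_t\ell_{t,I_t})^2$.
Given $I_t$, the conditional expectation of this bound is at most $\eta_t\ell_{t,I_t}^2$.
Finally, both $\sum_t\eta_t\ell_{t,I_t}^2$ and $(K\log T)/\eta_T$ are at most $2\sqrt{K\log T\,(1+\sum_t\ell_{t,I_t}^2)}$.
Jensen's inequality completes the proof. \qed

\end{document}
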